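# Facility Location under Local Differential Privacy with Backup Facilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pfisterer, Hillebrand and Suppakitpaisarn studied how to size facilities, such as evacuation shelters, from locally private head counts. In their model each of the $n$ locations is sent to one facility, and a single overfull facility is a failure. We ask what changes if each location receives a list of $r$ facilities, so that a client who finds one full can go to the next. The answer is governed by the $r$-fold iterated logarithm $\log^{(r)}n$. Their constant-factor guarantee assumes $\ln^2 n$ locations near every location. We show that on connected instances $\Theta(\log^{(r)}n)$ are necessary and sufficient. On $D$-dimensional grids the optimal approximation ratio is $\Theta((\log^{(r)}n)^{1/(D+1)})$, so it is constant exactly when $r\ge\log^*n-O(1)$. On a line, for fixed $r$, it is $(1+o(1))\sqrt{\log^{(r)}n/\varepsilon}$. Our algorithm is non-interactive and runs in polynomial time, and our lower bounds hold even with a trusted curator.

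**Keywords:** Local differential privacy · Facility location · Approximation algorithms · Lower bounds

## 1 Introduction

A city that builds shelters must decide how many seats each one gets. The decision depends on how many people live in each building, and these counts are sensitive. Pfisterer, Hillebrand and Suppakitpaisarn [14] modeled the task as follows.

**Definition 1 (FL-Linear [14]).** We are given a metric $(V,d)$ on $n$ locations, a price $f_s\ge0$ per seat at each $s\in V$, and a number $b_v\in\mathbb N_{>0}$ of clients at each $v\in V$. A solution gives each site $s$ a capacity $k_s$ and sends all clients of $v$ to one site $h(v)$, without exceeding any capacity. Its cost is $\sum_s k_sf_s+\sum_v b_v\,d(v,h(v))$.

Private facility location began with Gupta et al. [8], who considered fixed opening costs. They proved an $\Omega(\sqrt n)$ lower bound on the approximation ratio and introduced the super-set model, in which published facilities that nobody uses are free. Later work in that model gave better algorithms [7], locally private algorithms [5] and stronger lower bounds [13].

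FL-Linear avoids that model, since every published seat is paid for. Under $\varepsilon$-local differential privacy (LDP), the capacities are computed from noisy counts. They need a margin so that, with probability $1-\alpha$, no facility overflows. Write $N=\sum_vb_v$, and let $B(v,\delta)$ be the closed ball of radius $\delta$ around $v$. For constant $\varepsilon$ and $\alpha$, the algorithms of [14] have cost $O(\log n)\,OPT$ in general, and $O(OPT+\delta N)$ if $|B(v,\delta)|\ge\ln^2n$ for all $v$.

The logarithms appear because each facility must withstand the worst noise in the whole city. In an evacuation, however, people who reach a full shelter walk to another one. This suggests our question: how much is a backup facility worth?

### 1.1 Our Contribution

We let the algorithm publish a list of at most $r$ facilities for each location. All seats are still paid for, the non-private optimum is unchanged, and $r=1$ is FL-Linear. Let $\log x=\max\{1,\ln x\}$, let $\log^{(r)}$ be its $r$-fold iterate, and let $\log^*x$ be the least $r\ge1$ with $\log^{(r)}x=1$.

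**The density threshold.** Suppose every $\delta$-ball contains $m$ locations and the instance satisfies a mild connectivity condition. For $m\ge\log^{(r)}(n/\alpha)$ and arbitrary prices, our algorithm has cost
$$\Big(1+O\Big(\tfrac1\varepsilon\sqrt{\log^{(r)}(n/\alpha)/m}\Big)\Big)OPT+\Big(4+O\Big(\tfrac1{\varepsilon\sqrt m}\Big)\Big)\delta N$$
(Theorem 2). No private algorithm can guarantee $O(OPT+\delta N)$ when $m=o(\log^{(r)}n)$ (Corollary 1). Thus one backup lowers the required density to $\Theta(\ln\ln n)$, and lists of length $\log^*n$ lower it to a constant.

**The optimal ratio.** For uniform prices we bound the optimal ratio on every metric, from above and below, in terms of the sizes of its balls (Theorem 3). For fixed $r$, the bounds match whenever balls of equal radius have comparable sizes. Under polynomial growth we obtain matching bounds for all $r$ (Theorem 4).

**Leading constants.** For $n$ points on a line with unit spacing and unit prices, Theorems 5 and 6 give the optimal ratio up to a factor $1+o(1)$.

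| What is published for each location | Optimal ratio |
|---|---|
| one facility (FL-Linear) | $\sqrt{(\ln n)/\varepsilon}$ |
| any routing rule that depends only on the location's own count | $(\ln\ln n)/\varepsilon$ |
| a list of two facilities | $\sqrt{(\ln\ln n)/\varepsilon}$ |
| a list of $r$ facilities, $r$ fixed | $\sqrt{(\log^{(r)}n)/\varepsilon}$ |

**Related ideas.** The first level of our algorithm follows the reconnection idea of [14], in which nearby locations share one margin. Sending overflow to a second level is standard in hashing [3]. Nested bins of iterated-logarithmic sizes appear in the $k$-kick tree of Bender et al. [4], who prove a $\log^{(k)}n$ trade-off between space and update time. Our hierarchy has the same shape as theirs. Their lower bound counts rearrangements in a dynamic table, and ours uses a different argument.

That a few alternatives per customer are valuable is the theme of process flexibility [10, 12]. Spare supply and service radii are also studied in spatial matching [1, 2]. We know of no earlier work on list length in private facility location, and of no published lower bound for FL-Linear.

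## 2 Local Differential Privacy

**Definition 2 ([6, 11, 14]).** A randomized query $\mathcal R$ to a location is $\varepsilon$-private if $\Pr[\mathcal R(x)\in S]\le e^\varepsilon\Pr[\mathcal R(x')\in S]$ for all sets $S$ and all counts with $|x-x'|=1$. An algorithm is *$\varepsilon$-LDP* if it reads the counts only through such queries, and the parameters of the queries to each location sum to at most $\varepsilon$.

An algorithm $\mathcal A$ is *$\varepsilon$-DP* if $\Pr[\mathcal A(b)\in S]\le e^\varepsilon\Pr[\mathcal A(b')\in S]$ for all $S$ whenever $\|b-b'\|_1=1$.

Every $\varepsilon$-LDP algorithm, interactive or not, is $\varepsilon$-DP. The query $x\mapsto x+Y$ with $Y\sim\mathrm{Lap}(1/\varepsilon)$ is $\varepsilon$-private [6]. For $0<\lambda<\varepsilon$ we have
$$\mathbb E\,e^{-\lambda Y}=e^{\psi},\qquad \psi=-\ln(1-\lambda^2/\varepsilon^2).$$
Throughout, $0<\varepsilon\le1$, $0<\alpha\le1/2$ and $n\ge2$.

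## 3 Our Setting: FL-Linear with Backup Facilities

### 3.1 Problem Statement

**Definition 3.** An *$r$-plan* $\pi$ consists of integer capacities $k_s\ge0$ and, for each location, a nonempty list of at most $r$ sites. An *assignment* sends each client to a site on the list of its location and respects the capacities. We define $\mathrm{cost}(\pi,b)$ as $\sum_sk_sf_s$ plus the least total distance of an assignment. It is $\infty$ if no assignment exists.

Real capacities can be rounded down, so integrality is no restriction. Note that $\mathrm{cost}(\pi,b)$ is nondecreasing in $b$.

As in [14], we bound the expected cost given success. An algorithm has *ratio $R$* on $(V,d,f)$ if, for every $b$, there is an event of probability at least $1-\alpha$ conditioned on which its expected cost is at most $R\cdot OPT$. Let $R_r^{\rm loc}$ and $R_r^{\rm cen}$ be the infimum ratios of $\varepsilon$-LDP and $\varepsilon$-DP algorithms that output $r$-plans. Then $R_r^{\rm cen}\le R_r^{\rm loc}$.

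Our lower bounds allow the best assignment. Our upper bounds need no dispatcher: clients follow their lists in any order of arrival, and we charge for the whole walk.

*Privacy Assumption.* The data $(V,d,f)$ are public and $b$ is private. The whole plan is released privately, and what is built depends only on the plan. As in [14], the occupancy of the facilities during actual use is not part of the release and is not protected.

### 3.2 Non-Private Optimal Algorithm

Let $\varphi(v)=\min_u\,(f_u+d(u,v))$. Let $h(v)$ be a minimizer, with $h(v)=v$ when possible. In any assignment, the seat and the trip of a client from $v$ cost at least $\varphi(v)$. Sending $v$ to $h(v)$ with exact capacities attains this bound. Hence, for every $r$,
$$OPT=\sum_vb_v\varphi(v)\ \ge\ \sum_v\varphi(v).$$

## 4 Our Algorithm: $\varepsilon$-LDP Algorithm with Nested Backups

### 4.1 Description of the Algorithm

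A *hierarchy* is a sequence of partitions $P_1,\dots,P_r$ of $V$ in which $P_j$ refines $P_{j+1}$. Parts on different levels are treated as different objects, even when they are equal as sets. For $A\in P_j$ with $j<r$, the part $A^+\in P_{j+1}$ containing $A$ is its *parent*, and $A$ is a *child* of $A^+$. Let $n_A$ be the number of children of $A$.

For each part $A$, choose $c_A\in A$ minimizing $\varphi$. Put $\varphi_A=\varphi(c_A)$ and $s_A=h(c_A)$. Then
$$f_{s_A}+d(c_A,s_A)=\varphi_A,\qquad \varphi_{A^+}\le\varphi_A. \tag{1}$$

> **Algorithm 1.**
> **Data:** a hierarchy computed from public data, thresholds $t_1,\dots,t_r\ge0$, and $\lambda\in(0,\varepsilon)$.
>
> **Location side:** each $v$ sends $b'_v=b_v+Y_v$, where $Y_v\sim\mathrm{Lap}(1/\varepsilon)$.
>
> **Server side:**
> 1. For $A\in P_1$, set $\tilde k_A=\big\lceil\sum_{v\in A}b'_v+(|A|\psi+t_1)/\lambda\big\rceil$.
> 2. For $A\in P_j$ with $j\ge2$, set $\tilde k_A=\lceil(n_A+t_j)/\lambda\rceil$.
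> 3. For every part $A$, build $k_A=\max\{0,\tilde k_A\}$ seats at $s_A$, reserved for $A$.
> 4. Give each $v$ the sites of the $r$ parts containing it, in order of level.

A client tries its parts in order and takes the first free seat. Let $I_A$ be the number of clients who try $A$. Let $J_A=(I_A-k_A)_+$ be the number turned away. On level 1 we have $I_A=\sum_{v\in A}b_v$. On higher levels, $I_A$ is the sum of $J_{A'}$ over the children $A'$ of $A$.

The algorithm *succeeds* if $J_A=0$ for all $A\in P_r$. Let $W$ be the building cost plus the total distance walked. On success, $\mathrm{cost}(\pi,b)\le W$.

### 4.2 Analysis

**Theorem 1.** Algorithm 1 is non-interactive and $\varepsilon$-LDP.

*Proof.* Each location answers one Laplace query. The plan depends only on the answers and on public data. ∎

We first show that the overflow keeps an exponential tail on every level.

**Lemma 1.** For $A\in P_j$ we have $\mathbb E\,e^{\lambda(I_A-\tilde k_A)}\le e^{-t_j}$. Consequently,
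$$\Pr[J_A>0]\le e^{-t_j},\qquad \mathbb EJ_A\le\mathbb E(I_A-\tilde k_A)_+\le \frac{e^{-t_j}}{2\lambda}.$$
In particular, the failure probability is at most $|P_r|e^{-t_r}$.

*Proof.* On level 1, $\lambda(I_A-\tilde k_A)\le-\lambda\sum_{v\in A}Y_v-|A|\psi-t_1$, and the claim follows from the definition of $\psi$.

Let $j\ge2$. By induction, each child $A'$ satisfies $\mathbb Ee^{\lambda J_{A'}}\le1+e^{-t_{j-1}}\le e$. The children depend on disjoint sets of noise variables, so $\mathbb Ee^{\lambda I_A}\le e^{n_A}$. Since $\lambda\tilde k_A\ge n_A+t_j$, the claim follows.

The consequences follow from Markov's inequality, the inequality $x_+\le e^{\lambda x}/(e\lambda)$, and the union bound. ∎

**Lemma 2.** For every hierarchy,
$$\mathbb EW\le\Big(1+\frac\psi\lambda\Big)OPT+\sum_{A\in P_1}\sum_{v\in A}b_vd(v,c_A)+\sum_{j=1}^r\sum_{A\in P_j}\frac{(t_j+4)\varphi_A}{\lambda}+\sum_{j=1}^{r-1}\sum_{A\in P_j}\frac{e^{-t_j}\operatorname{diam}(A^+)}{2\lambda}.$$

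*Proof.* For $A\in P_1$ we have $k_A\le\tilde k_A+(I_A-\tilde k_A)_+$. By Lemma 1 and $\lambda<1$,
$$\mathbb Ek_A\le I_A+|A|\psi/\lambda+(t_1+3/2)/\lambda .$$
For $A\in P_j$ with $j\ge2$ we have $k_A\le(n_A+t_j+1)/\lambda$. By (1), a seat reserved for $A$ costs at most $\varphi_A$.

Pair the $I_A$ seats in the first bound with the first trips of the clients. For a client from $v\in A$, the pair costs at most
$$\varphi_A+d(v,c_A)\le\varphi(v)+d(v,c_A).$$
This gives $OPT$ plus the second term of the lemma. The seats $|A|\psi/\lambda$ cost at most $(\psi/\lambda)\sum_v\varphi(v)\le(\psi/\lambda)OPT$ in total.

Charge the $n_A/\lambda$ seats of a higher part $A$ to its children. By (1), each child $A'$ pays at most $\varphi_{A'}/\lambda$.

A client turned away from $A\in P_j$, $j<r$, walks the distance $d(s_A,s_{A^+})\le2\varphi_A+\operatorname{diam}(A^+)$, again by (1). By Lemma 1, these walks cost at most $\varphi_A/\lambda+e^{-t_j}\operatorname{diam}(A^+)/(2\lambda)$ in expectation.

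The remaining charges to $A\in P_j$ therefore add up to at most $(t_j+3/2+1+1)\varphi_A/\lambda$. ∎

Next we build a hierarchy from nested nets.

**Lemma 3.** Let $0<\delta_1\le\dots\le\delta_r$, and suppose $|B(v,\delta_j)|\ge m_j\ge1$ for all $v$ and $j$. In polynomial time one can compute a hierarchy for which
$$\mathbb EW\le\Big(1+\frac\psi\lambda+\sum_{j=1}^r\frac{t_j+4}{\lambda m_j}\Big)OPT+4\delta_1N+\frac{24n}\lambda\sum_{j=1}^{r-1}\frac{e^{-t_j}\delta_{j+1}}{m_j}. \tag{2}$$

*Proof.* Let $\Delta_i=6^i\delta_1$. We construct nested partitions $\mathcal N_{-1},\mathcal N_0,\dots$ in which every part of $\mathcal N_i$ has a hub within distance $w_i$ of all its members. Start with singletons and $w_{-1}=0$.

To obtain $\mathcal N_i$, choose a maximal set of hubs of $\mathcal N_{i-1}$ with pairwise distances greater than $2(\Delta_i+w_{i-1})$. Attach each old part to the chosen hub nearest to its own hub. We may take $w_i=2\Delta_i+3w_{i-1}$. Then $w_0=2\delta_1$, and $w_i\le4\Delta_i$ by induction.

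Let $c$ be a chosen hub and let $u\in B(c,\Delta_i)$. The old hub of $u$ is within $\Delta_i+w_{i-1}$ of $c$, so it is strictly farther from every other chosen hub. Hence the part of $c$ contains $B(c,\Delta_i)$.

Let $P_j=\mathcal N_i$ for the least $i\ge0$ with $\Delta_i\ge\delta_j$. Its parts have at least $m_j$ members and diameter at most $48\delta_j$. On level 1 the diameter is at most $4\delta_1$. Thus $|P_j|\le n/m_j$ and $\sum_{A\in P_j}\varphi_A\le OPT/m_j$. Lemma 2 gives (2). ∎

*Additional Assumption.* For some $\delta>0$, $m\ge1$ and $a\ge1$, we assume
$$|B(v,q^a\delta)|\ge qm\quad\text{for all }v\in V\text{ and all integers }1\le q\le\lceil\ln(n/\alpha)\rceil^2. \tag{3}$$
The case $q=1$ is the density assumption of [14], with $m$ in place of $\gamma^2\ln^2n$.

The other cases follow from connectivity. Join two locations if their distance is at most $\delta$, and suppose that every connected component has at least $m\lceil\ln(n/\alpha)\rceil^2$ locations. Let $q\ge2$. If the component of $v$ lies in $B(v,3(q-1)\delta)$, this ball has at least $qm$ members. Otherwise, a path leaving the ball visits, for each $0\le i<q$, a point whose distance from $v$ lies in $[3i\delta,(3i+1)\delta)$. The $\delta$-balls around these $q$ points are disjoint. In both cases $|B(v,(3q-1)\delta)|\ge qm$, so (3) holds with $a=3$.

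From now on, write
$$L_j=\log^{(r+1-j)}(n/\alpha)\quad(1\le j\le r),\qquad \ell=L_1=\log^{(r)}(n/\alpha).$$

**Theorem 2.** Assume (3). For every $r\ge1$, Algorithm 1 with suitable parameters runs in polynomial time and fails with probability at most $\alpha$. Given success, its expected cost is at most
$$\Big(1+\frac{C_a}\varepsilon\Big(\sqrt{\frac\ell m}+\frac\ell m\Big)\Big)OPT+\Big(4+\frac{C_a}{\varepsilon\sqrt m}\Big)\delta N,$$
where $C_a$ depends only on $a$. For $r=1$, only the case $q=1$ of (3) is needed.

*Proof.* We may assume $r\le\log^*(n/\alpha)$, since larger $r$ does not change $\ell$. Then $L_2>1$ if $r\ge2$, and $L_{j+1}=e^{L_j}\ge2L_j$ for $2\le j<r$. Hence $\sum_{j\ge2}1/L_j\le2$. Also, $e^{-L_j}\le1/L_{j+1}$ for all $j<r$.

Let $q_1=1$ and $q_j=\lceil L_j\rceil^2$ for $j\ge2$. Apply Lemma 3 with
$$\delta_j=q_j^a\delta,\qquad m_j=q_jm,\qquad t_j=(2a+1)L_j,\qquad \lambda=\varepsilon\min\{1/2,\sqrt{\ell/m}\}.$$
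Since $L_j^2\le q_j\le4L_j^2$ for $j\ge2$,
$$\sum_j\frac{t_j+4}{m_j}\le\frac{(2a+5)(\ell+2)}m,\qquad \sum_{j<r}\frac{e^{-t_j}\delta_{j+1}}{m_j}\le\frac{4^a\delta}{m}\sum_{j\ge2}\frac1{L_j}\le\frac{2\cdot4^a\delta}m .$$
Moreover,
$$\frac\psi\lambda\le\frac{4\lambda}{3\varepsilon^2}\le\frac4{3\varepsilon}\sqrt{\frac\ell m},\qquad\frac1\lambda\le\frac{2+\sqrt{m/\ell}}\varepsilon.$$
Substituting into (2) and using $n\le N$ gives the stated bound for $\mathbb EW$.

The failure probability is at most $ne^{-t_r}\le\alpha/n^2$. Conditioning on success therefore multiplies the bound by at most $1+1/n^2\le1+1/m$. This factor is absorbed into $C_a$. ∎

## 5 Lower Bounds and the Optimal Ratio

In Sections 5 and 6, $\varepsilon$ and $\alpha$ are fixed and all prices equal 1, so $OPT=N$. Other uniform positive prices reduce to this case by scaling the metric.

### 5.1 Reduction to a Fixed Plan

A private algorithm may choose both lists and capacities from the data. We remove this dependence by finding, inside the true counts, a random vector about which the output says nothing. The proof is the classical sequential coupling for monotone measures (cf. [9]), with privacy supplying the monotonicity.

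**Lemma 4.** Let $\mathcal A$ be $\varepsilon$-DP with countable range. Let $\mu$ be a distribution on $\mathbb N_{>0}$, and let $\nu(x)$ be proportional to $\mu(x)e^{-\varepsilon(x-1)}$. Draw $b\sim\mu^V$ and $\pi=\mathcal A(b)$. There is a coupling with a vector $z\sim\nu^V$ such that $z\le b$ and $z$ is independent of $\pi$. Moreover, $\nu(x)\ge\mu(x)e^{-\varepsilon(x-1)}$.

*Proof.* The last claim holds because the normalizing sum is at most 1.

Given $\pi$, the law of $b$ is proportional to $\nu^V(b)\,w(b)$, where
$$w(b)=e^{\varepsilon\sum_vb_v}\Pr[\mathcal A(b)=\pi].$$
By privacy, $w$ is nondecreasing in every coordinate.

Number the locations. Given $\pi,b_1,\dots,b_{i-1}$, the density of $b_i$ with respect to $\nu$ is proportional to the $\nu$-average of $w$ over the later coordinates. This density is nondecreasing, so the conditional law stochastically dominates $\nu$.

Now draw $\pi$ from its marginal law, and independently draw uniform variables $U_1,\dots,U_n$. Let $b_i$ be the $U_i$-quantile of its conditional law, and let $z_i$ be the $U_i$-quantile of $\nu$. ∎

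Fix $\sigma\in(0,1/4]$. For an $\varepsilon$-DP algorithm with ratio $R$, put
$$R'=(1+\sigma)^2R,\qquad X=R'n,\qquad\varepsilon'=(1+\sigma)\varepsilon.$$

**Lemma 5.** If $\mu$ has mean at most $1+\sigma/2$, then $\Pr[\mathrm{cost}(\pi,b)\le X]\ge\sigma/8$.

*Proof.* By Markov's inequality for $N-n$, we have $N\le(1+\sigma)n$ with probability at least $1/2$. For each such $b$, success has probability at least $1/2$. Given success, the cost is at most $(1+\sigma)RN$ with probability at least $\sigma/(1+\sigma)\ge\sigma/2$. ∎

Define $G^-(\rho)=\min_v|B(v,\rho)|$ and $G^+(\rho)=\max_v|B(v,\rho)|$.

Given a plan and a location $v$, sort the list of $v$ by distance as $s_1,\dots,s_r$, repeating the last site if necessary. Put $\rho_j=d(v,s_j)$ and $\rho_{r+1}=\infty$. Let $K_j$ be the total capacity of the set $\{s_1,\dots,s_j\}$, with $K_0=0$.

The next lemma says that most lists grow slowly. A distant site must be preceded by a large capacity, and a large capacity must be far away.

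**Lemma 6.** There is a constant $C_0=C_0(\varepsilon,\sigma)\ge1$ with the following property. If an $\varepsilon$-DP algorithm for $r$-plans has ratio $R$, then some $r$-plan satisfies
$$\sum_sk_s+\sum_v\rho_1(v)\le X$$
and has at least $(1-2\sigma)n$ *typical* locations, meaning locations with

- **(a)** $\min\{\rho_j/R',\,n\}\le C_0e^{\varepsilon'K_{j-1}}$ for $1\le j\le r+1$;
- **(b)** $K_j\le jR'\,G^+(\rho_j)/\sigma$ for $1\le j\le r$.

*Proof.* Let $\mu(1+x)=ce^{-\sigma\varepsilon x}$ for $x\ge1$, and put the remaining mass on 1. Choose $c=c(\varepsilon,\sigma)\in(0,1/2]$ so small that the mean is at most $1+\sigma/2$. Then $\mu(1)\ge1/2\ge c$, so
$$\nu(1+x)\ge ce^{-\varepsilon'x}\quad\text{for all }x\ge0. \tag{4}$$
By Lemmas 4 and 5 and the monotonicity of the cost, $\Pr[\mathrm{cost}(\pi,z)\le X]\ge\sigma/8$. Since $z$ is independent of $\pi$, the same holds for some fixed plan $\pi$. Every $z_v$ is at least 1, so this plan satisfies the first claim.

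For (a), define
$$g_v=\max\{\rho_j:1\le j\le r+1,\ z_v>K_{j-1}\}.$$
If $z_v>K_{j-1}$, then some client of $v$ travels at least $\rho_j$, or no assignment exists. Hence $\mathrm{cost}(\pi,z)\ge\sum_vg_v$. The variables $g_v$ are independent. Using $1-e^{-y}\ge\min\{y,1\}/2$, we get
$$\frac\sigma8\le e\prod_v\mathbb Ee^{-g_v/X}\le\exp\Big(1-\frac1{2X}\sum_v\mathbb E\min\{g_v,X\}\Big).$$
So all but at most $\sigma n$ locations satisfy
$$\mathbb E\min\{g_v,X\}\le2R'\ln(8e/\sigma)/\sigma.$$
By (4), the left side is at least $ce^{-\varepsilon'K_{j-1}}\min\{\rho_j,X\}$ for every $j$. This proves (a) for these locations, with $C_0=2\ln(8e/\sigma)/(c\sigma)$.

For (b), call $v$ *close to $s$* if $|B(s,d(s,v))|<\sigma k_s/R'$. At most $\sigma k_s/R'$ locations are close to $s$, because they all lie in the ball defined by the farthest one. Since $\sum_sk_s\le R'n$, at most $\sigma n$ locations are close to some site. Every other location satisfies $k_{s_i}\le R'G^+(\rho_i)/\sigma$ for all $i$, which gives (b). ∎

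### 5.2 Analysis in Terms of Ball Growth

For a nondecreasing function $G\ge1$, let $\Psi_r(G)$ be the infimum of all $Q\ge1$ such that $r$ applications of the map
$$x\mapsto\exp\big(Q\cdot G(Qx)\big),$$
starting from $x=1$, give a value of at least $n$.

**Theorem 3.** There is a constant $C=C(\varepsilon,\alpha)$ such that, for every metric and every $r$,
$$\frac{\Psi_r(G^+)}{Cr}\le R_r^{\rm cen}\le R_r^{\rm loc}\le Cr\,\Psi_r(G^-).$$

*Proof.* *Upper bound.* Let $Q$ satisfy the condition for $G^-$, with iterates $1=x_0\le\dots\le x_r$ and $x_r\ge n$. Apply Lemma 3 with
$$\delta_j=Qx_{j-1},\qquad m_j=G^-(\delta_j),\qquad t_j=\ln(x_j/\alpha)=Qm_j+\ln(1/\alpha),\qquad\lambda=\varepsilon/2.$$
The failure probability is at most $ne^{-t_r}\le\alpha$. We have $\delta_1=Q$, $(t_j+4)/m_j=O(Q)$ and $e^{-t_j}\delta_{j+1}\le Q$. Hence $\mathbb EW=O(rQ)N$. Conditioning on success at most doubles this.

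*Lower bound.* Consider an $\varepsilon$-DP algorithm with ratio $R$, and note that $R\ge1$. Apply Lemma 6 with $\sigma=1/4$, so that $R'\le2R$ and $\varepsilon'\le5/4$. Put $Q_0=(10+2C_0)R$ and define the nondecreasing sequence
$$x_0=1,\qquad x_j=\exp\big(jQ_0\,G^+(Q_0x_{j-1})\big). \tag{5}$$
We claim that $x_r\ge n$.

Suppose not. Fix a typical location and let $y_j=C_0e^{\varepsilon'K_j}$. We show by induction that $y_j\le x_j$ for $1\le j\le r$. At step $j$ we know that $y_{j-1}<n$ and $y_{j-1}\le C_0x_{j-1}$. For $j=1$ this holds because $y_0=C_0\le x_1<n$, and for $j\ge2$ it follows from the previous step.

Property (a) now gives $\rho_j\le R'y_{j-1}\le Q_0x_{j-1}$. Property (b) gives
$$\ln y_j\le\ln C_0+10jR\,G^+(Q_0x_{j-1})\le\ln x_j .$$
Thus $y_r\le x_r<n$. This contradicts (a) for $j=r+1$ and proves the claim.

The iterates for $Q=rQ_0$ dominate the sequence (5). Hence $\Psi_r(G^+)\le rQ_0$. ∎

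Suppose that $G^+(\rho)\le\kappa G^-(\kappa\rho)$ for some $\kappa\ge1$ and all $\rho\ge1$. Then $\Psi_r(G^-)\le\kappa\Psi_r(G^+)$ by definition. For fixed $r$ and $\kappa$, Theorem 3 therefore determines the optimal ratio up to a constant. This covers every connected vertex-transitive graph, with $\kappa=1$.

Under polynomial growth, the factors of $r$ disappear.

**Theorem 4.** Let $D>0$, and suppose $G^+(\rho)\le\kappa\rho^D$ for $\rho\ge1$. Then, for every $r$,
$$R_r^{\rm cen}\ge c(\varepsilon,D)\,\big(\log^{(r)}n\,/\,\kappa\big)^{1/(D+1)}.$$
If also $G^-(\rho)\ge\min\{\rho^D,n\}/\kappa$ for $\rho\ge1$, then for large $n$ both $R_r^{\rm cen}$ and $R_r^{\rm loc}$ are
$$\Theta\big((\log^{(r)}n)^{1/(D+1)}\big),$$
with constants independent of $r$ and $n$.

*Proof.* Let $\beta=D+2$ and $U=\beta\kappa Q_0^{D+1}$, with $Q_0$ as in (5). Since $\kappa\ge G^+(1)\ge1$, we have $U\ge\beta$. Define $u_0=0$ and $u_j=jUe^{Du_{j-1}}$. By induction $\ln x_j\le u_j$, so $\log n\le\beta u_r$.

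For $j\ge2$ we have $u_{j-1}\ge(j-1)U\ge\beta$. Thus $jU\le2u_{j-1}\le e^{u_{j-1}}$ and $\beta\le e^{u_{j-1}}$. It follows that $\beta u_j\le e^{\beta u_{j-1}}$. Taking $r-1$ logarithms gives
$$\log^{(r)}n\le\beta u_1=\beta^2\kappa Q_0^{D+1}.$$
Since $Q_0=O(R)$, this is the lower bound.

For the upper bound, take $m=\ell^{D/(D+1)}$, $\delta=(\kappa m)^{1/D}$ and $a=\max\{1,1/D\}$. Then (3) holds for large $n$, and Theorem 2 gives ratio $O(\ell/m+\delta)=O(\ell^{1/(D+1)})$. Finally, $\ell\le\log^{(r)}n+\ln(1/\alpha)$. ∎

**Corollary 1.**

1. On the grid $\{1,\dots,k\}^D$ with $D$ fixed and $n=k^D$, a constant ratio is achievable if and only if $r\ge\log^*n-O(1)$.
2. A guarantee of $O(OPT+\delta N)$ under (3) requires $m=\Omega(\log^{(r)}n)$, even on a line. By Theorem 2, this density suffices.

*Proof.* The first statement follows directly from Theorem 4.

For the second, round $m$ up to an integer. We may assume that $m\le\ln n$ and that $n$ is large. Place $n$ points on a line with spacing $1/m$, and let $\delta=1$. Then (3) holds, and $G^+(\rho)\le3m\rho$ for $\rho\ge1$. Since $\delta N=OPT$, the guarantee is a constant ratio. Theorem 4 with $D=1$ and $\kappa=3m$ gives the claim. ∎

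## 6 Additional Theoretical Results for the Line

In this section $V=\{1,\dots,n\}$, $d(u,v)=|u-v|$, and $n\to\infty$.

### 6.1 Leading Constant Analysis

**Theorem 5.** For every fixed $r$, both $R_r^{\rm cen}$ and $R_r^{\rm loc}$ equal $(1+o(1))\sqrt{\log^{(r)}n/\varepsilon}$.

*Proof.* Here $\ell=(1+o(1))\log^{(r)}n\to\infty$, and $L_{j-1}=\ln L_j$ for large $n$.

*Upper bound.* Fix $\lambda<\varepsilon$. Let $m_1=\lceil2\sqrt{\ell/\lambda}\,\rceil$. For $j\ge2$, let $m_j$ be the least multiple of $m_{j-1}$ that is at least $L_j$. Then $m_j\le2L_j$ for large $n$.

Let $P_j$ cut the line into consecutive intervals of $m_j$ locations, the last one possibly shorter. Let $c_A$ be a middle point of $A$, and let $t_j=L_j$. The failure probability is at most $|P_r|\alpha/n$, which is at most $\alpha$ and is $o(1)$.

On level 1, the distances $d(v,c_A)$ sum to at most $nm_1/4$, and each is at most $m_1/2$. In Lemma 2, the margins on levels $j\ge2$ contribute $O(n)$. So does the last sum, because $e^{-t_j}m_{j+1}\le2$. Therefore
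$$\mathbb EW\le O(N)+\frac{nm_1}4+\frac{(N-n)m_1}2+(1+o(1))\frac{n\ell}{\lambda m_1}=(1+o(1))N\sqrt{\ell/\lambda}.$$
Now let $\lambda\to\varepsilon$.

*Lower bound.* Fix $\sigma$. We may assume $R\le\sqrt{\ell/\varepsilon}$. Take the plan of Lemma 6. We show by downward induction on $j$ that, uniformly over typical locations,
$$\varepsilon'K_j\ge(1-o(1))L_j .$$
For $j=r$, this is (a) with index $r+1$.

Suppose it holds for some $j\ge2$. By (b), $2\rho_j+1\ge\sigma K_j/(rR')$. Since $R'=O(\sqrt{L_1})=L_j^{o(1)}$, we get $\min\{\rho_j/R',n\}\ge L_j^{1-o(1)}$. Then (a) gives $\varepsilon'K_{j-1}\ge(1-o(1))\ln L_j$, which completes the induction.

Thus the nearest listed site of every typical location has capacity at least some $K=(1-o(1))\ell/\varepsilon'$. Let $S$ be the set of sites with capacity at least $K$. Let $n'\ge(1-2\sigma)n$ be the number of typical locations.

For each $u\ge0$, at most $2|S|u$ locations satisfy $d(v,S)+1/2\le u$. Hence
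$$R'n\ge K|S|+\int_0^\infty(n'-2|S|u)_+\,du-\frac n2=K|S|+\frac{n'^2}{4|S|}-\frac n2\ge n'\sqrt K-\frac n2 .$$
Letting $n\to\infty$ and then $\sigma\to0$ proves the bound. ∎

### 6.2 Analysis of Locations That Decide Alone

In the super-set model, a client chooses a facility from the published output and its own data. Our clients also notice when a facility is full. We now show that this extra information is needed.

A *self-routing plan* publishes capacities and, for each location $v$ and count $x$, nonnegative integers $(y_{vs}(x))_{s\in V}$ with sum $x$. Location $v$ sends $y_{vs}(b_v)$ clients to $s$, and it may use any number of sites. The cost is the building cost plus the distance traveled, or $\infty$ if a capacity is exceeded. The ratio is defined as before.

**Theorem 6.** The optimal ratio for self-routing plans on the line is $(1+o(1))(\ln\ln n)/\varepsilon$, under both $\varepsilon$-LDP and $\varepsilon$-DP.

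*Proof.* *Upper bound.* Run Algorithm 1 with $r=2$ and $t_j=L_j$. Let $P_1$ consist of singletons, and let $P_2$ consist of intervals of $\lceil L_2\rceil$ locations. Each location has its own first-level seats, so it can compute its overflow from $b_v$. The plan is therefore self-routing.

The failure probability is at most $|P_2|\alpha/n=o(1)$. Lemma 2 gives $\mathbb EW\le O(N)+nL_1/\lambda$. Let $\lambda\to\varepsilon$.

*Lower bound.* Fix $\sigma$ and put $T=\lfloor(1-\sigma)(\ln\ln n)/\varepsilon\rfloor$. Suppose that $R'\le(1-\sigma)T$, with $n$ large.

Let $\mu(T)=\sigma/(2T)$ and $\mu(1)=1-\mu(T)$. Only the rules for the counts $1$ and $T$ matter, so Lemma 4 applies. The proof of Lemma 5 is unchanged. The set $Z=\{v:z_v=T\}$ contains each location independently with probability
$$p\ge\frac{\sigma e^{-\varepsilon T}}{2T}\ge(\ln n)^{-1+\sigma-o(1)},$$
and $b_v=T$ for $v\in Z$.

Write $y_{vs}=y_{vs}(T)$. Since $Z$ is independent of the plan, some fixed plan has $\sum_sk_s\le X$ and satisfies, with probability at least $\sigma/8$ over $Z$,
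$$\sum_{v\in Z}y_{vs}\le k_s\ \text{ for all }s,\qquad\sum_{v\in Z}\sum_sy_{vs}\,d(v,s)\le X. \tag{6}$$

Let $S=\{s:\sum_{v\in V}y_{vs}>k_s\}$ be the set of overbooked sites. We first show that $S$ is small. Put $\Lambda=\ln n/(4\ln\ln n)$. At most $Tn/\Lambda$ sites have capacity at least $\Lambda$.

For every other $s\in S$, choose a *witness*: a set of at most $\Lambda+1$ locations, each with $y_{vs}\ge1$, that together send more than $k_s$ clients to $s$. A location lies in at most $T$ witnesses. So we can greedily select at least a $1/(T(\Lambda+1))$ fraction of the witnesses that are pairwise disjoint.

The selected witnesses lie inside $Z$ independently, each with probability at least $p^{\Lambda+1}\ge n^{-1/2}$. Under (6), none of them does. Hence there are at most $\sqrt n\ln(8/\sigma)$ of them, and $|S|\le2Tn/\Lambda$ for large $n$.

The sites outside $S$ are booked for at most $X\le(1-\sigma)Tn$ clients. So at least $\sigma n$ locations send a client to $S$ when their count is $T$. Put $\rho=\sigma\Lambda/(12T)$. At most $3\rho|S|\le\sigma n/2$ locations are within distance $\rho$ of $S$. Thus at least $\sigma n/2$ locations send a client farther than $\rho$ when their count is $T$.

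By the Chernoff bound, with probability $1-o(1)$ at least $p\sigma n/4$ of these locations lie in $Z$. The distance in (6) is then at least
$$p\sigma\rho n/4\ge n(\ln n)^{\sigma-o(1)}>X.$$
So (6) has probability $o(1)$, a contradiction. Hence $R'>(1-\sigma)T$, and letting $\sigma\to0$ finishes the proof. ∎

## 7 Conclusion and Future Works

The logarithmic margin in private FL-Linear comes from giving each location only one facility. On connected instances, each backup replaces the required density by its logarithm, and neither interaction nor a trusted curator does better.

Our lower bounds concern pure differential privacy and uniform prices, and we have not evaluated the algorithm experimentally. Two questions remain open. One is to close the gap in Theorem 3 for metrics whose density varies strongly from place to place. The other is to determine the value of a backup under approximate differential privacy.
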